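\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\pow}{\mathrm{pow}}

\title{Public-Coin Verifiable Polynomial Evaluation with\\ Quasi-linear Initialization and a Polylogarithmic Verifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who delegates the evaluation of a fixed polynomial to an untrusted server can check the answers with the help of a look-up table prepared in advance. We study how small the table and the work of the user can be at the same time, when the user keeps no secrets and the server is computationally unbounded. For degree less than $d$, Sahraei, Maddah-Ali and Avestimehr obtained complexities $O(d^{1+\epsilon})$ for the initialization, $O(d^{\epsilon})$ for the user and $O(d^{1+\epsilon})$ for the server. The data structure of Kedlaya and Umans makes the user polylogarithmic, but retains the factor $d^\epsilon$ in the initialization. We remove this factor from all three bounds. Over any finite field with $\ell$-bit elements, we give a public-coin algorithm whose initialization is deterministic and takes $d\ell\log^{O(1)}(d\ell)$ bit operations. For each evaluation, the user performs $\ell\log^{O(1)}(d\ell)$ bit operations, the server performs $O(d)$ field operations and $O(d\ell)$ further bit operations, and the number of rounds is $O(\log d/\log\log d)$. The table is built recursively from Taylor expansions truncated at several orders. A server that confines its lies to a few expansions must lie about terms of low order, which we can afford to store with much more redundancy.
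\end{abstract}

\section{Introduction}
Delegating a computation to a server is useful only if checking the answer is cheaper than producing it. For the evaluation of a polynomial this is a severe requirement, since producing the answer takes only linear time. The user (the verifier) cannot even read the coefficients. It must instead digest them once, and rely on the result whenever the server (the prover) reports a value.

Sahraei, Maddah-Ali and Avestimehr \cite{SMA} studied this problem without cryptographic assumptions and without secrets. Their verifier asks random questions that lead a dishonest prover, step by step, to a false statement about one entry of a pre-computed table. The cost of their algorithm is governed by a trade-off: redundancy in the table is what keeps a lie alive from one round to the next, and the redundancy compounds over the rounds. We show that this trade-off can be avoided. The size of the table and the time of the verifier can both be within polylogarithmic factors of their trivial lower bounds.

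\subsection{Setting and Objective.}
\label{sec:setting}
Let $f(x)=a_0+a_1x+\cdots+a_{d-1}x^{d-1}$ be a polynomial over a finite field $\F$, and let $\ell=\lceil\log|\F|\rceil$. Logarithms are to base $2$ unless indicated. The verifier first computes a table from $f$. Afterwards, for any number of inputs $x\in\F$, the prover announces a value for $f(x)$ and defends it in an interaction. We work in the model of \cite{SMA}, with the following requirements.
\begin{itemize}
\item {\bf Public initialization}: the table is a deterministic function of $f$. It is never modified, and it is the verifier's only access to $f$.
\item {\bf Public coins}: each message of the verifier is a fresh uniform sample from a public list.
\item {\bf Completeness}: an honest prover is always believed.
\item {\bf (Information-theoretic) soundness}: for every $f$, every $x$ and every prover, however powerful, a wrong value is rejected with probability at least $\frac12$.
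\end{itemize}
Our objective is to minimize the complexities of the initialization, the verifier and the honest prover, as well as the number of rounds. We count bit operations on a random access machine that can sample a uniform integer from a given range. The field is given as $\F_p[\Theta]/(g)$ for a prime $p$ and a monic irreducible polynomial $g$.

\subsection{Related Work.}
The algorithm of \cite{SMA} has two parameters $c>1$ and $\eta$, and runs for $r=\log d/\log\eta$ rounds. Its table has $c^rd$ entries and its verifier performs about $r\eta\,(\frac{c}{c-1})^r$ field operations. The choice made there gives $d^{1+O(1/\log\log d)}$ and $d^{O(1/\log\log d)}$, respectively. Letting $c$ grow like $r$ gives a polylogarithmic verifier and a table of size $d^{1+\epsilon}$. However, $c^2/(c-1)\ge4$, so for every choice of the parameters the overhead $c^r$ multiplied by the cost of the verifier is at least $\eta4^r\geq 2^{\Omega(\sqrt{\log d})}$.

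Protocols in which the verifier queries a trusted encoding of the input are known as holographic interactive proofs \cite{GR}. The standard ones combine the sumcheck protocol \cite{LFKN} with a low-degree extension, as in \cite{GKR}, and face the same trade-off. Sumcheck also applies to tensor powers of general linear codes \cite{Meir}. With a constant number of factors and a linear-time code, this yields linear-time initialization and a verifier of complexity $d^\epsilon$; see \cite{RR,BCG}.

A second line of work dispenses with the prover. For every constant $\epsilon>0$, Kedlaya and Umans \cite{KU} build in time $d^{1+\epsilon}\ell^{1+o(1)}$ a data structure that returns $f(x)$ in time $\mathrm{polylog}(d)\cdot\ell^{1+o(1)}$, where the exponent of the logarithm grows as $\epsilon$ decreases. In terms of bit operations this already improves on the theorem of \cite{SMA}, so it is the natural benchmark. Bhargava, Ghosh, Kumar and Mohapatra \cite{BGKM} give an algebraic data structure with space $d^{1+o(1)}$ and query time $d^{o(1)}$ for fields of small characteristic and quasi-polynomial size. To our knowledge, no earlier algorithm in the setting of Section \ref{sec:setting}, interactive or not, combines a quasi-linear table with a polylogarithmic verifier for general finite fields, or even for all fields of characteristic two.

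Other results use additional resources. The schemes of \cite{BGV,FG} rest on hardness assumptions. A secret key gives an information-theoretic verifier of complexity $O(\sqrt d)$ \cite{SA}. Streaming interactive proofs \cite{CTY} have a polylogarithmic verifier whose secret is used up by the interaction. Interactive oracle proofs attain a polylogarithmic verifier with linear overhead \cite{BCL}, but there the prover is bound to long messages which the verifier only samples. In our setting every message is read in full.

\subsection{Main Results.}
\begin{theorem}
\label{thm:main}
For every finite field $\F$ and every $d\ge4$, there is an algorithm for verifiable evaluation of polynomials of degree less than $d$ that meets the requirements of Section \ref{sec:setting}, in which
\begin{itemize}
\item the initialization takes $d\ell\log^{O(1)}(d\ell)$ bit operations;
\item the verifier takes $\ell\log^{O(1)}(d\ell)$ bit operations;
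\item the prover, with no pre-computation of its own, takes $O(d)$ operations in $\F$ and $O(d\ell)$ further bit operations;
\item the number of rounds is $O(\log d/\log\log d)$.
\end{itemize}
All the implied constants are absolute.
\end{theorem}

When $|\F|\ge d$, the first two bounds are optimal up to their logarithmic factors. The verifier must read the claimed value. Moreover, distinct polynomials need distinct tables, since otherwise the honest prover for one would be a successful cheater for the other. The bound on the rounds equals the one that follows from the parameters of \cite{SMA}. The exponents of our logarithms are large, and we make no claim of practical efficiency. Section \ref{sec:multi} extends the theorem to multivariate polynomials.

\subsection{An Overview of the Algorithm.}
Suppose first that the coefficients lie in $\F_q$ for a prime $q$ of polylogarithmic size, and that the prover has made a false linear claim about $n$ of them. We regard them as the coefficients of a polynomial $P$ of total degree less than $D$ in $m=\Theta(\log n/\log q)$ variables. Sumcheck turns the claim into a false claim about $P(z)$ for some $z\in\F_{q^2}^m$. There are too many such points to tabulate. However, $z$ lies on a line defined over $\F_q$. On this line, $P$ is determined by its Taylor expansions, to order $D/q$, at the $q$ points that lie in $\F_q^m$. The expansions at all points of $\F_q^m$ have only $O(n)$ coefficients in total, and each has at most $\sqrt n$. The prover is thus forced to make a false linear claim about $\sqrt n$ numbers, and we recurse. There are only $O(\log\log n)$ levels, so we can afford to lose a constant factor at each.

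The difficulty is that this loses more than a constant. To keep the table small, the order of the expansions may exceed $D/q$ only by a factor $1+O(1/m)$. The prover can then confine its lies to about a $1/m$ fraction of the line. A loss of $m$ at every level gives a verifier of complexity $(\log n)^{O(\log\log n)}$.

Our remedy comes from counting roots with multiplicity. If the prover lies at only a $1/k$ fraction of the points, then, roughly speaking, it must already lie about terms of order $(1-k/m)D/q$. An expansion truncated at that order is shorter by a factor $\e^{k}$. We can therefore store a separate copy of it with redundancy $\e^{\Omega(k)}$, and this makes the next level about $k$ times harder to escape. We keep track of the logarithm of the available redundancy, which we call the \emph{budget}. Whatever the prover gains at one level is returned to the verifier as budget. Since the budget never exceeds $O(\log n)$, the losses telescope to a polylogarithmic factor.

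Two further steps complete the algorithm. An arbitrary field is reduced to small prime fields by lifting to the integers. Also, the recursive construction is applied only to vectors of length $d^{O(1/C)}$, along each axis of a $C$-dimensional array, for a large constant $C$. At that length, every check that the verifier could ever need to perform can be tabulated.

Several ingredients are borrowed. Storing Taylor expansions and decoding along lines is the idea of the multiplicity codes of Kopparty, Saraf and Yekhanin \cite{KSY}. Its use for reaching points of an extension field is from \cite{BGKM}, and our method of computing the expansions is that of \cite{HS,Coxon}. The lifting and the repeated reduction modulo small primes are from \cite{KU}, and the treatment of one axis at a time is the tensor sumcheck of \cite{Meir}. A square-root recursion with constant loss per level also underlies the short PCPs of \cite{BS}. What is new here is the recursive encoding of expansions at several orders, and its analysis through the budget.

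\section{Verifiable Evaluation with a Quasi-linear Table}
\label{sec:alg}
We describe the algorithm for a slightly more general problem. Let $A$ be an array over $\F$ of format $d_1\times\cdots\times d_r$, with $r\ge1$ axes and $N=d_1\cdots d_r$ entries. The table is computed from $A$. Given vectors $w_j\in\F^{d_j}$, the verifier wishes to check a claimed value of the contraction
\[
A[w]=A[w_1,\ldots,w_r]=\sum_{i_1,\ldots,i_r}A_{i_1,\ldots,i_r}\,w_{1,i_1}\cdots w_{r,i_r}.
\]
We assume that $\eta\ge2$ is a power of two such that
\begin{equation}
\label{eq:format}
\eta\le d_j\le\eta^3\ \text{ for all }j,\qquad \eta\ge\log(N\ell).
\end{equation}
In particular, $\eta^r\le N$ and $r\le\eta$. Section \ref{sec:choice} puts polynomial evaluation in this form.

\subsection{Preliminaries.}
\label{sec:prelim}
We write $[a:b]=\{a,\ldots,b\}$. Multiplication and division with remainder of $b$-bit integers take $b\log^{O(1)}b$ bit operations. So do the same operations on $b$-bit polynomials over $\F_p$, and the simultaneous reduction of a $b$-bit integer by moduli whose product has $b$ bits \cite[Chapters 8--10]{GG}. In particular, an addition or multiplication in $\F$ costs $\ell\eta^{O(1)}$.

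\medskip\noindent{\bf Lifting to the integers.}
Let $k=\deg g$, and let $W$ be the least power of two exceeding $N(kp)^{r+1}$. Represent $\alpha\in\F$ by a polynomial in $\Theta$ of degree less than $k$ with coefficients in $[0:p-1]$, and let $\hat\alpha<W^k$ be its value at $\Theta=W$. Conversely, for an integer $Y\ge0$, let $\red(Y)\in\F$ be the reduction modulo $p$ and $g$ of the polynomial whose coefficients are the base-$W$ digits of $Y$.

The contraction of the representatives, computed in $\Z[\Theta]$, has nonnegative coefficients whose sum is at most $N(kp)^{r+1}<W$. These coefficients are therefore the digits of $\hat A[\hat w]$, where hats are applied entrywise. Hence
\begin{equation}
\label{eq:lift}
\red(\hat A[\hat w])=A[w],\qquad 0\le\hat A[\hat w]<2^{B_1},\qquad B_1=\eta+(r+1)k\log W=O(\ell\eta^3).
\end{equation}
The last estimate uses $k\log p\le\ell$ and $\log k\le\eta$.

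Let $\mathcal P_1$ consist of the first $16B_1$ primes. By Chebyshev's bounds they have $O(\eta)$ bits. For $p_1\in\mathcal P_1$, let $\bar A$ and $\bar w$ be the residues of $\hat A$ and $\hat w$ in $[0:p_1-1]$. Their contraction over $\Z$ satisfies
\[
0\le\bar A[\bar w]<2^{B_2},\qquad B_2=\eta+(r+1)\lceil\log\max\mathcal P_1\rceil=O(\eta^2).
\]
Let $\mathcal P_2$ consist of the first $16B_2$ primes exceeding $(4\eta)^8$. Again by Chebyshev's bounds, there is an absolute integer constant $c_1$ such that
\begin{equation}
\label{eq:q}
(4\eta)^8\le q\le\eta^{c_1}\qquad\text{for all }q\in\mathcal P_2.
\end{equation}
For each such $q$ we fix $\K=\F_{q^2}$ and an element $\omega\in\K\setminus\F_q$.

\medskip\noindent{\bf Checking trees.}
Let $E$ be a linear map from $\K^n$ to $\K^{n'}$. A \emph{checking tree} for $E$ is a finite rooted tree in which every node $v$ has a \emph{label} $\lambda_v$, which is a linear form on $\K^n$. Every leaf also carries a position $i$, and its label is the form $a\mapsto E(a)_i$.

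Algorithm \ref{alg:walk} uses such a tree to turn a claim $\lambda_{\rm root}(a)=y$ into a claim about one entry of $E(a)$. The test in line 4 asks whether the received values belong to a certain subspace. We store a parity-check matrix of this subspace at $v$, so the verifier never reads the labels themselves.

\begin{algorithm}[ht]
\caption{Walking Down a Checking Tree, Verifier's Protocol}
\label{alg:walk}
\begin{algorithmic}[1]
\Statex {\bf Input:} a checking tree and a claimed value $y$ for the label of its root.
\State Let $v$ be the root.
\While{$v$ is not a leaf}
\State Receive $y_{v'}\in\K$ for every child $v'$ of $v$.
\State Reject unless some $a'\in\K^n$ has $\lambda_v(a')=y$ and $\lambda_{v'}(a')=y_{v'}$ for all children $v'$.
\State Announce a uniformly random child $v'$. Set $v=v'$ and $y=y_{v'}$.
\EndWhile
\State \Return the position carried by $v$, and $y$.
\end{algorithmic}
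\end{algorithm}

We define the \emph{strength} $\sigma(v)\in[0,1]$ from the leaves upward. If $v$ is a leaf or $\lambda_v=0$, then $\sigma(v)=1$. Otherwise, with $\mathrm{ch}(v)$ denoting the set of children,
\begin{equation}
\label{eq:strength}
\sigma(v)=\min_{\delta\in\K^n:\ \lambda_v(\delta)\ne0}\ \frac1{|\mathrm{ch}(v)|}\sum_{v'\in\mathrm{ch}(v):\ \lambda_{v'}(\delta)\ne0}\sigma(v').
\end{equation}
The strength of a tree is that of its root. Composing all the labels with a linear map $\tau$ gives a checking tree for $E\circ\tau$. By induction from the leaves, this decreases no strength, because it only restricts the minimum in \eqref{eq:strength} to the image of $\tau$.

\subsection{The Initialization Phase.}
Fix $q\in\mathcal P_2$. For every length $n\le q^\eta$ and every budget $\kappa\in[1:\eta]$, we define a linear encoder $E_{n,\kappa}$ on $\K^n$ together with its checking trees. We then assemble the table from these.

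\subsubsection{The Encoder.}
If $n\le q^8$, then $E_{n,\kappa}$ is the identity. Otherwise, set
\[
m=\left\lceil\tfrac23\log_qn\right\rceil,\qquad u=\min\{u'\in\Z_{>0}:(qmu')^m\ge m!\,n\},\qquad D=qmu.
\]
The number of monomials of total degree less than $s$ in $m$ variables is
\[
M(s)=\frac{s(s+1)\cdots(s+m-1)}{m!}.
\]
For $i\ge0$, let $s_i=u(m+2\kappa-2^i\kappa)$, and let $I$ be the largest $i$ with $s_i>0$. For $i\in[0:I]$, put
\[
n_i=M(s_i),\qquad\kappa_i=\lceil2^i\kappa/4\rceil .
\]

\begin{lemma}
\label{lem:param}
Let $q^8<n\le q^\eta$, $\kappa\in[1:\eta]$ and $i\in[0:I]$. Then
\begin{enumerate}
\item[(a)] $m\le\frac45\log_qn\le\eta$ and $m<u\le2\sqrt q$;
\item[(b)] $n\le M(D)$, $D\le qs_0$ and $2Dm\le q^2/2$;
\item[(c)] $s_i\le q$, $n_i\le\sqrt n$, $\kappa_i\in[1:\eta]$ and $2^{I+1}\le q$;
\item[(d)] $q^mn_i\le \e^{2+2\kappa-2^i\kappa}\,n$.
\end{enumerate}
\end{lemma}
\begin{proof}
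(a) Since $n>q^8$, we have $m\ge6$, and so
\[
q^{5m/4}\le q^{3(m-1)/2}<n\le q^{3m/2}.
\]
This gives the bound on $m$. It also gives $qmu\ge n^{1/m}\ge q^{5/4}$, whence $u\ge q^{1/4}/m\ge16\eta>m$ by \eqref{eq:q}. As $m^m\ge m!$, the integer $u'=\lceil\sqrt q\rceil$ is admissible, so $u\le2\sqrt q$.

(b) We have $M(D)\ge D^m/m!\ge n$ and $qs_0=qu(m+\kappa)\geq D$. Also $2Dm/q^2\le4m^2/\sqrt q\le4\eta^2/(4\eta)^4\le\frac12$.

(c) We have $s_i\le u(m+\kappa)\le4\eta\sqrt q\le q^{5/8}$, so $n_i\le s_i^m\le q^{5m/8}\le\sqrt n$. From $s_I>0$ we get $2^I\kappa<m+2\kappa\le3\eta$. This gives $\kappa_i\le\eta$ and $2^{I+1}\le6\eta\le q$.

(d) By the minimality of $u$ and by $u-1\ge m$, we have $D^m/m!<(1+\frac1{u-1})^m\,n\le\e\,n$. Therefore
\[
q^mn_i\le\frac{q^m(s_i+u)^m}{m!}=\frac{D^m}{m!}\left(1+\frac{1+2\kappa-2^i\kappa}{m}\right)^m\le\e^{2+2\kappa-2^i\kappa}\,n.\qedhere
\]
\end{proof}

List the monomials of total degree less than $D$ in a fixed order. For $a\in\K^n$, let $P_a(X_1,\ldots,X_m)$ be the polynomial whose first $n$ coefficients are the entries of $a$ and whose other coefficients vanish. For $b\in\F_q^m$, let $\tau_{b,i}(a)\in\K^{n_i}$ be the vector of coefficients of the monomials of total degree less than $s_i$ in $P_a(b+X)$. We define
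\begin{equation}
\label{eq:encoder}
E_{n,\kappa}(a)=\Big(E_{n_i,\kappa_i}\big(\tau_{b,i}(a)\big)\Big)_{b\in\F_q^m,\ i\in[0:I]}.
\end{equation}
The recursion is well defined by Lemma \ref{lem:param}(c). Each recursive call treats its argument as a plain vector and chooses its own $m$, $u$ and $D$.

\begin{lemma}
\label{lem:length}
There is an absolute constant $c$ with the following property. Let $J\in[0:\log\eta]$, $n\le q^{2^J}$ and $\kappa\in[1:\eta]$. Then $E_{n,\kappa}(a)$ has at most $64^J\e^{2\kappa}n$ entries and can be computed in $q^c\,64^J\e^{2\kappa}n$ bit operations. In particular, for $n\le q^\eta$, the vector $E_{n,1}(a)$ has at most $8\eta^6n$ entries and can be computed in time $nq^{O(1)}$.
\end{lemma}
\begin{proof}
We use induction on $J$. The case $n\le q^8$ is clear, and it covers $J\le3$. Let $n>q^8$, and note that $n_i\le q^{2^{J-1}}$. By Lemma \ref{lem:param}(d) and $2\kappa_i\le2^{i-1}\kappa+2$,
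\begin{equation}
\label{eq:sum}
\sum_{i=0}^Iq^m\e^{2\kappa_i}n_i\ \le\ \e^{2\kappa}n\cdot\e^4\sum_{i\ge0}\e^{-2^{i-1}}\ \le\ 62\,\e^{2\kappa}n .
\end{equation}
This proves the bound on the length. For the time, it suffices to compute all the vectors $\tau_{b,i}(a)$ in $q^c\e^{2\kappa}n$ operations, since $1+62\cdot64^{J-1}\le64^J$. They are truncations of the vectors $\tau_{b,0}(a)$, and $q^mn_0\le\e^{2+\kappa}n$. So it suffices to compute the latter at a cost of $q^{O(1)}$ per entry.

We use the Newton basis as in \cite{HS,Coxon}. Let $N_j(X)=X(X-1)\cdots(X-j+1)\in\F_q[X]$. For $j=j'q+t$ with $t\in[0:q-1]$, let $\phi_j$ map a univariate polynomial $Q$ to the coefficient of $X^{j'}$ in $Q(t+X)$. If $l>j$, then $(X-t)^{j'+1}$ divides $N_l$, so $\phi_j(N_l)=0$. Consider the set
\[
\mathcal I=\Big\{(j_1,\ldots,j_m)\in\Z_{\ge0}^m:\ \sum_{h=1}^m\lfloor j_h/q\rfloor<s_0\Big\}.
\]
It has $q^mn_0$ elements and is closed under decreasing a coordinate. It contains the exponents of $P_a$, because $D\le qs_0$. The desired entries are exactly the numbers $(\phi_{j_1}\otimes\cdots\otimes\phi_{j_m})(P_a)$ for $(j_1,\ldots,j_m)\in\mathcal I$.

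First rewrite $P_a$ in the basis $N_{j_1}(X_1)\cdots N_{j_m}(X_m)$, one variable at a time. Since $X^j$ is a combination of $N_0,\ldots,N_j$, the support stays inside $\mathcal I$. Then apply the matrix $(\phi_j(N_l))_{j,l}$ along one axis at a time. By triangularity, an output indexed by $\mathcal I$ depends only on inputs indexed by $\mathcal I$, so no other entry has to be computed. In each of the $2m$ passes, an entry is a combination of at most $qs_0\le q^2$ others. Indices have $O(m\log q)$ bits and can be kept in a search tree. The total cost is $q^{O(1)}|\mathcal I|$.

The last assertion is the case $J=\log\eta$, $\kappa=1$.
\end{proof}

\subsubsection{The Checking Trees.}
For every linear form $\lambda$ on $\K^n$, we define a checking tree $\T_{n,\kappa}(\lambda)$ for $E_{n,\kappa}$ whose root has label $\lambda$. If $n\le q^8$, the root has $n$ children, which are leaves labelled by the coordinates.

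Let $n>q^8$. The first $m$ levels carry out a sumcheck. Fix $H\subseteq\K$ of size $D$, which is possible by Lemma \ref{lem:param}(b). The values of $P_a$ on $H^m$ determine $a$. Hence there is a polynomial $U$, of degree less than $D$ in each variable, such that $\lambda(a)=\sum_{\zeta\in H^m}U(\zeta)P_a(\zeta)$ for all $a$. For $j\in[0:m]$, the nodes at level $j$ are the tuples $(z_1,\ldots,z_j)\in\K^j$, each being a child of its prefix of length $j-1$. Their labels are
\begin{equation}
\label{eq:sumcheck}
\lambda_{(z_1,\ldots,z_j)}(a)=\sum_{\zeta\in H^{m-j}}(UP_a)(z_1,\ldots,z_j,\zeta).
\end{equation}

A node $z\in\K^m$ at level $m$ thus has label $U(z)P_a(z)$. Write $z=b+\omega b'$ with $b,b'\in\F_q^m$. For $\gamma\in\K$, let $\mathrm{ev}_{\gamma b'}$ be the form on $\K^{n_i}$ that reads its argument as a polynomial of total degree less than $s_i$ and evaluates it at $\gamma b'$. For every triple
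\[
(t,\gamma,i)\in\F_q\times\K\times[0:I],
\]
we attach below $z$ exactly $2^{I-i}$ copies of $\T_{n_i,\kappa_i}(\mathrm{ev}_{\gamma b'})$, with all labels composed with $\tau_{b+tb',i}$. The positions at their leaves refer to the block $(b+tb',i)$ of \eqref{eq:encoder}.

\begin{lemma}
\label{lem:size}
The tree $\T_{n,\kappa}(\lambda)$ has depth at most $1+2\log_qn$, and every node has at most $q^8$ children. There is an absolute integer constant $c_2$ such that the tree, with its labels, positions and parity-check matrices, can be computed from $\lambda$ in $(nq)^{c_2}$ bit operations.
\end{lemma}
\begin{proof}
If $n>q^8$, then $m+1\le\log_qn$ by Lemma \ref{lem:param}(a). Since $n_i\le\sqrt n$, induction shows that a path from the root meets at most $2\log_qn$ internal nodes before the one that belongs to the base case. Each of these has at most $q^3\cdot2^{I+1}\le q^4$ children, and the last internal node has at most $q^8$. So there are at most $n^8q^8$ leaves.

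It remains to spend $(nq)^{O(1)}$ operations per node. The polynomial $U$ is found by solving a linear system in $D^m\le q^{2m}\le n^2$ unknowns and interpolating. The matrices of the maps $\tau_{b,i}$ have at most $n^2$ entries, given by the binomial theorem, and a label is composed with at most $2\log_qn$ of them. Positions are obtained from the lengths of the blocks in \eqref{eq:encoder}, and parity-check matrices by Gaussian elimination.
\end{proof}

\subsubsection{The Look-up Table.}
Set $C=c_1(2c_2+1)$ and $r_0=\lceil r/C\rceil$. Divide the $r$ axes into $C$ consecutive groups of at most $r_0$ axes each, some possibly empty. Let $n^{(j)}$ be the product of the lengths of the axes in group $j$. Then
\begin{equation}
\label{eq:groups}
n^{(1)}\cdots n^{(C)}=N,\qquad n^{(j)}\le\eta^{3r_0}\le q^{r_0}\le q^\eta .
\end{equation}
Write $E^{(j)}=E_{n^{(j)},1}$. For $\xi\in\F_q$, let $\pow_h(\xi)=(1,\xi,\ldots,\xi^{d_h-1})$. A \emph{power form} of group $j$ is a linear form on $\K^{n^{(j)}}$ with coefficient vector $\bigotimes_h\pow_h(\xi_h)$, where $h$ runs over the axes of the group and $\xi_h\in\F_q$. A group has at most $q^{r_0}$ power forms. The table has three parts.
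\begin{enumerate}
\item The lists $\mathcal P_1$ and $\mathcal P_2$.
\item For all $p_1\in\mathcal P_1$ and $q\in\mathcal P_2$, the array
\[
h_{p_1,q}=(E^{(1)}\otimes\cdots\otimes E^{(C)})(A'),
\]
where $A'=\bar A\bmod q$ is viewed as an array of format $n^{(1)}\times\cdots\times n^{(C)}$.
\item For all $q\in\mathcal P_2$, all $j\in[1:C]$ and all power forms $\lambda$ of group $j$, the tree $\T_{n^{(j)},1}(\lambda)$, indexed by the elements $\xi_h$ that define $\lambda$.
\end{enumerate}

\subsection{The Evaluation Phase.}
\label{sec:eval}
The prover claims that $A[w]=y$. Each of the first three steps replaces the current claim by a new one. The verifier rejects if any check fails or any message is malformed.

\medskip\noindent{\bf Step 1 (lifting).} The prover sends $Y_1\in[0:2^{B_1}-1]$, and the verifier checks that $\red(Y_1)=y$. The new claim is $\hat A[\hat w]=Y_1$.

\medskip\noindent{\bf Step 2 (reduction).} The verifier announces a uniform $p_1\in\mathcal P_1$. The prover sends $Y_2\in[0:2^{B_2}-1]$, claimed to be $\bar A[\bar w]$, and the verifier checks that $Y_2\equiv Y_1\pmod{p_1}$. The verifier then announces a uniform $q\in\mathcal P_2$. The new claim is $A'[w']=y'$ over $\F_q$, where $w'=\bar w\bmod q$ and $y'=Y_2\bmod q$.

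\medskip\noindent{\bf Step 3 (folding).} For $h=1,\ldots,r$, the prover sends $y_0,\ldots,y_{d_h-1}\in\F_q$. Here $y_i$ is claimed to be the current contraction with $w'_h$ replaced by the $i$-th unit vector. The verifier checks that $\sum_iw'_{h,i}y_i=y'$ and announces a uniform $\xi_h\in\F_q$. It then replaces $w'_h$ by $\pow_h(\xi_h)$ and $y'$ by $\sum_iy_i\xi_h^i$. These are rounds of the kind used in \cite{SMA}, except that no table is kept for their outcomes. At the end, the claim reads
\begin{equation}
\label{eq:claim}
(\lambda^{(1)}\otimes\cdots\otimes\lambda^{(C)})(A')=y',
\end{equation}
where $\lambda^{(j)}$ is a power form of group $j$.

\medskip\noindent{\bf Step 4 (look-up).} The parties run $R=3(\eta^9q^8)^C$ copies of the following experiment in parallel, with independent coins. Put $y^{(0)}=y'$. For $j=1,\ldots,C$, run Algorithm \ref{alg:walk} on the tree $\T_{n^{(j)},1}(\lambda^{(j)})$ and the value $y^{(j-1)}$, and let $(i_j,y^{(j)})$ be its output. Finally, check that
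\[
y^{(C)}=h_{p_1,q}(i_1,\ldots,i_C).
\]
The verifier accepts if every copy passes.

To specify the honest prover in Step 4, let $a^{(j)}\in\K^{n^{(j)}}$ be the vector obtained from $A'$ by applying the coordinate form $E^{(l)}(\cdot)_{i_l}$ along each axis $l<j$ and the form $\lambda^{(l)}$ along each axis $l>j$. This vector is fixed before the $j$-th walk begins. During that walk, the honest prover sends the values of the labels at $a^{(j)}$. The left side of \eqref{eq:claim} is $\lambda^{(1)}(a^{(1)})$, and
\begin{equation}
\label{eq:chain}
E^{(j)}(a^{(j)})_{i_j}=\begin{cases}\lambda^{(j+1)}(a^{(j+1)})&\text{if }j<C,\\ h_{p_1,q}(i_1,\ldots,i_C)&\text{if }j=C.\end{cases}
\end{equation}

\section{Performance Analysis}
\label{sec:perf}
We first analyze Steps 1--4, which give a quasi-linear prover. Section \ref{sec:linear} adds one preliminary round that makes the prover linear.

\medskip\noindent{\bf Completeness}: If the initial claim is true and the prover is honest, then Steps 1--3 pass and produce true claims, by \eqref{eq:lift} and linearity. In the $j$-th walk, the vector $a'=a^{(j)}$ satisfies the test in line 4. By \eqref{eq:chain}, each walk passes a true claim to the next, and the final comparison succeeds.

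\medskip\noindent{\bf (Information-theoretic) soundness}: We begin by relating strength to the probability that a lie survives.

\begin{lemma}
\label{lem:walk}
Fix $a\in\K^n$, and suppose that Algorithm \ref{alg:walk} is at a node $v$ with $y\ne\lambda_v(a)$. Against any prover, with probability at least $\sigma(v)$, it either rejects or returns a pair $(i,y)$ with $y\ne E(a)_i$.
\end{lemma}
\begin{proof}
This is clear at a leaf. At an internal node, suppose that the test in line 4 passes with a vector $a'$, and put $\delta=a'-a$. Then $\lambda_v(\delta)\ne0$, and $y_{v'}\ne\lambda_{v'}(a)$ exactly when $\lambda_{v'}(\delta)\ne0$. The child is chosen after $\delta$ is fixed, so the lemma follows by induction from \eqref{eq:strength}.
\end{proof}

The next lemma is the main point of the analysis.

\begin{lemma}
\label{lem:strong}
Let $J\in[0:\log\eta]$, $n\le q^{2^J}$ and $\kappa\in[1:\eta]$. For every $\lambda$, the strength of $\T_{n,\kappa}(\lambda)$ is at least
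\[
128^{-J}(\kappa/\eta)^2q^{-8}.
\]
In particular, for $n\le q^\eta$, the strength of $\T_{n,1}(\lambda)$ is at least $\eta^{-9}q^{-8}$.
\end{lemma}
\begin{proof}
We use induction on $J$. If $n\le q^8$, the strength is at least $1/n\ge q^{-8}$, since a nonzero vector has a nonzero coordinate. Let $n>q^8$, and put $\beta=128^{-(J-1)}(\kappa/\eta)^2q^{-8}$. We first show that
\begin{equation}
\label{eq:levelm}
\sigma(z)\ge\beta/64\qquad\text{for every node }z=b+\omega b'\text{ at level }m.
\end{equation}

There is nothing to prove if $\lambda_z=0$. Let $\lambda_z(\delta)\ne0$, so that $P_\delta(z)\ne0$. The polynomial $G(X)=P_\delta(b+Xb')$ has degree less than $D$, and it is nonzero because $G(\omega)=P_\delta(z)$. Let $\mu_t\ge0$ be the order of vanishing of $G$ at $t\in\F_q$. Then $\sum_t\mu_t<D=qmu$, so the numbers
\[
\Delta_t=\frac{u(m+2\kappa)-\mu_t}{u\kappa},\qquad t\in\F_q,
\]
have average greater than $2$. Moreover, $\Delta_t>2^i$ if and only if $\mu_t<s_i$, which is impossible for $i>I$. Every real number $\Delta$ satisfies
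\[
\Delta\le1+\sum_{i\ge0:\ 2^i<\Delta}2^i .
\]
Let $\varphi_i$ be the fraction of $t\in\F_q$ with $\mu_t<s_i$. Averaging the last inequality over $t$ gives
\begin{equation}
\label{eq:scales}
\sum_{i=0}^I2^i\varphi_i>1 .
\end{equation}

Now consider a child of $z$ with index $(t,\gamma,i)$. Since $P_\delta(b+tb'+Xb')=G(t+X)$, its label takes at $\delta$ the value of the polynomial $G(t+X)\bmod X^{s_i}$ at $X=\gamma$. If $\mu_t<s_i$, this polynomial is nonzero and has degree less than $q$. It is then nonzero at more than half of the $q^2$ values of $\gamma$.

The children with third index $i$ form a fraction $2^{I-i}/(2^{I+1}-1)\ge2^{-i-1}$ of all the children. By induction, and because composition does not decrease strength, each of them has strength at least
\[
128^{-(J-1)}(\kappa_i/\eta)^2q^{-8}\ge4^i\beta/16 .
\]
The average in \eqref{eq:strength} is therefore at least
\[
\sum_{i=0}^I2^{-i-1}\cdot\frac{\varphi_i}2\cdot\frac{4^i\beta}{16}=\frac\beta{64}\sum_{i=0}^I2^i\varphi_i>\frac\beta{64},
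\]
where we used \eqref{eq:scales}. This proves \eqref{eq:levelm}.

Next, let $v=(z_1,\ldots,z_j)$ with $j<m$, and let $\lambda_v(\delta)\ne0$. By \eqref{eq:sumcheck}, $\lambda_{(z_1,\ldots,z_j,Z)}(\delta)$ is a polynomial in $Z$ of degree less than $2D$. Its values on $H$ sum to $\lambda_v(\delta)$, so it is nonzero. Hence it vanishes for at most a $2D/q^2$ fraction of the children of $v$. Applying this at each of the $m$ levels and using Lemma \ref{lem:param}(b), we find that the root has strength at least
\[
\left(1-\frac{2D}{q^2}\right)^m\frac\beta{64}\ \ge\ \frac\beta{128}.
\]
The last assertion is the case $J=\log\eta$, $\kappa=1$.
\end{proof}

Suppose now that $A[w]\ne y$. We bound the probability that the prover passes the checks of a step and arrives at a true claim for the first time. By \eqref{eq:lift}, this cannot happen in Step 1.

A nonzero integer of absolute value less than $2^B$ has fewer than $B$ prime factors. So $p_1$ divides $Y_1-\hat A[\hat w]$ with probability at most $\frac1{16}$. If it does not, the congruence check forces $Y_2\ne\bar A[\bar w]$, and then $q$ divides $Y_2-\bar A[\bar w]$ with probability at most $\frac1{16}$.

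In a round of Step 3 that starts from a false claim, the prover must send at least one wrong $y_i$. The new claim is then true only if $\xi_h$ is a root of a fixed nonzero polynomial of degree less than $\eta^3$. Over all $r$ rounds, this has probability at most $\eta^4/q\le\frac1{16}$.

Finally, suppose that \eqref{eq:claim} is false. By Lemmas \ref{lem:walk} and \ref{lem:strong} and by \eqref{eq:chain}, a single copy of the experiment in Step 4 rejects with probability at least $(\eta^9q^8)^{-C}=3/R$. The optimal probability of passing all the parallel copies is the product of the optimal probabilities for the individual copies. This standard fact follows by backward induction on the rounds, after padding the copies to equal length. At a move of the prover, the maximum of a product of nonnegative functions of separate messages is the product of their maxima. At a move of the verifier, the coins are independent, so the expectation of the product is the product of the expectations. Step 4 thus accepts with probability at most $(1-3/R)^R\le\e^{-3}<\frac1{16}$.

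Altogether, a false claim is rejected with probability at least $\frac34$.

\medskip\noindent{\bf Computational Complexity of the Initialization}: The lists of primes are found by sieving in time $\ell\eta^{O(1)}$. Reducing one entry of $\hat A$ modulo all of $\mathcal P_1$ simultaneously also takes $\ell\eta^{O(1)}$. There are $O(\ell\eta^5)$ pairs $(p_1,q)$. For each pair, we apply the encoders along one axis at a time. By Lemma \ref{lem:length} and \eqref{eq:groups}, every intermediate array has at most $(8\eta^6)^CN$ entries, so $h_{p_1,q}$ is computed in time $N\eta^{O(1)}$.

For a fixed $q$ and a fixed group $j$, Lemma \ref{lem:size}, \eqref{eq:q} and \eqref{eq:groups} show that all the trees are computed in time at most
\begin{equation}
\label{eq:trees}
q^{r_0}(n^{(j)}q)^{c_2}\le q^{(2c_2+1)r_0}\le\eta^{Cr_0}\le\eta^{r+C}\le N\eta^C .
\end{equation}
Note that $c_1$ and $c_2$ were fixed without reference to $C$. The total is
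\[
\mathcal C_{ini}=N\ell\eta^{O(1)}.
\]

\noindent{\bf Computational Complexity of the Verifier}: In Steps 1 and 2, the verifier computes $\red(Y_1)$ and reduces at most $r\eta^3+2$ integers of $O(\ell\eta^3)$ bits by the chosen primes. Step 3 takes $O(r\eta^3)$ operations in $\F_q$. In Step 4, it visits at most $RC(1+2\eta)$ internal nodes. At each of them it reads and applies a matrix with at most $(q^8+1)^2$ entries. It also reads $R$ entries of $h_{p_1,q}$. All addresses have $\eta^{O(1)}$ bits, so
\[
\mathcal C_{ver}=\ell\eta^{O(1)}.
\]

\noindent{\bf Computational Complexity of the Prover}: The prover builds the $C$ trees that it needs by itself, each within the bound \eqref{eq:trees}. It then computes $\eta^{O(1)}$ contractions or values of labels. Each of these takes $N\eta^{O(1)}$ operations, in $\K$ or on integers of $O(\ell\eta^3)$ bits. Hence, for an absolute integer constant $c_3\geq1$,
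\begin{equation}
\label{eq:prover}
\mathcal C_{pro}\le N\ell\eta^{c_3}.
\end{equation}

\noindent{\bf Round Complexity of the Algorithm}: Steps 1--3 take $r+O(1)$ rounds. By Lemma \ref{lem:size}, Step 4 takes at most $C+2\log_qN\le C+2r$ rounds. Thus $\mathcal C_{rnd}=O(r)$.

\subsection{A Linear-Time Prover.}
\label{sec:linear}
\begin{theorem}
\label{thm:array}
Under assumption \eqref{eq:format}, claims $A[w]=y$ can be verified subject to the requirements of Section \ref{sec:setting}, in $O(r)$ rounds, with $N\ell\eta^{O(1)}$ bit operations for the initialization and $\ell\eta^{O(1)}$ for the verifier. The prover performs $O(N)$ operations in $\F$ and $O(N\ell)$ further bit operations.
\end{theorem}
\begin{proof}
If $r\le c_3$, then $N\le\eta^{3c_3}$, and the verifier stores $A$ and computes $A[w]$ itself. Otherwise, merge the first $c_3$ axes into a single axis of length $\rho\in[\eta^{c_3}:\eta^{3c_3}]$. Let $A_0,\ldots,A_{\rho-1}$ be the slices of $A$ along this axis. Each has $N/\rho$ entries and satisfies \eqref{eq:format} with the same $\eta$.

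We need a list $\mathcal L$ of at most $(2\rho)^4$ vectors in $\F^\rho$ such that every nonzero $\delta\in\F^\rho$ has a nonzero inner product with at least a quarter of the list. If $|\F|\ge2\rho$, take the vectors $(1,\theta,\ldots,\theta^{\rho-1})$ for $2\rho$ distinct elements $\theta\in\F$. Otherwise we use the powering construction of \cite{AGHP}. Let $\F'$ be the smallest extension of $\F$ with at least $2\rho$ elements, so that $|\F'|<(2\rho)^2$. Take the vectors $(\psi(\theta^s))_{s\in[0:\rho-1]}$ for all $\theta\in\F'$ and all $\F$-linear maps $\psi:\F'\to\F$. The inner product with $\delta$ is $\psi(\sum_s\delta_s\theta^s)$. The sum is nonzero for at least half of the $\theta$, and in that case so is its image under at least half of the $\psi$. In both cases, $\mathcal L$ can be computed in time $\ell\eta^{O(1)}$.

The verifier stores $\mathcal L$, and runs the initialization of Section \ref{sec:alg} on $A_\alpha=\sum_s\alpha_sA_s$ for every $\alpha\in\mathcal L$. This takes time $N\ell\eta^{O(1)}$.

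In the evaluation phase, the prover first sends values $y_s$, claimed to be $A_s[w_{c_3+1},\ldots,w_r]$, for $s\in[0:\rho-1]$. The verifier checks that their inner product with $w_1\otimes\cdots\otimes w_{c_3}$ is $y$, and announces a uniform $\alpha\in\mathcal L$. The parties then run Steps 1--4 on the claim
\[
A_\alpha[w_{c_3+1},\ldots,w_r]=\sum_s\alpha_sy_s .
\]
Completeness is clear. If $y$ is wrong and the check passes, then some $y_s$ is wrong, and the new claim is false with probability at least $\frac14$. A wrong $y$ is therefore rejected with probability at least $\frac14\cdot\frac34$. Four consecutive runs leave an error of at most $(13/16)^4<\frac12$.

The extra work of the verifier is $O(\rho)$ field operations. The prover obtains $y$ and all the $y_s$ by contracting one axis at a time, starting from the last. This takes $O(N+N/2+N/4+\cdots)=O(N)$ field operations, and forming $A_\alpha$ takes $O(N)$ more. By \eqref{eq:prover}, Steps 1--4 cost at most $(N/\rho)\ell\eta^{c_3}\le N\ell$ bit operations.
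\end{proof}

\subsection{The Choice of the Parameters.}
\label{sec:choice}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\eta$ be the least power of two with $\eta\ge\log(3d\ell)$. If $d<\eta$, the verifier evaluates $f$ itself. Otherwise, choose $r\ge1$ with $\eta^r\le d<\eta^{r+1}$, and set
\[
d_1=\cdots=d_{r-1}=\eta,\qquad d_r=\lceil d/\eta^{r-1}\rceil\in[\eta:\eta^2].
\]
Then $d\le N\le(1+1/\eta)d$, and \eqref{eq:format} holds. Pad $f$ with zero coefficients, and define
\[
A_{i_1,\ldots,i_r}=a_{i_1+i_2\eta+\cdots+i_r\eta^{r-1}},\qquad w_{j,i}=x^{i\eta^{j-1}},
\]
with all indices $i_j$ and $i$ starting from $0$. Then $f(x)=A[w]$. The vectors $w_j$ are computed with $O(\sum_jd_j)$ field operations, which is both $\eta^{O(1)}$ and $O(d)$. Since $\eta=\Theta(\log(d\ell))$ and $r\le\log d/\log\log d$, Theorem \ref{thm:array} gives all the stated bounds.
\end{proof}

\section{Discussion: Multivariate Polynomials}
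\label{sec:multi}
Theorem \ref{thm:array} places no restriction on the vectors $w_j$, so it applies to any number of variables. This includes the multilinear case $d=2$.

\begin{theorem}
Let $d\ge2$, $\nu\ge1$ and $d^\nu\ge4$. Theorem \ref{thm:main} holds for polynomials over $\F$ in $\nu$ variables, of degree less than $d$ in each variable, with $d$ replaced by $d^\nu$ in all four bounds.
\end{theorem}
\begin{proof}
Let $\eta$ be the least power of two with $\eta\ge\log(3d^\nu\ell)$, and note that $\eta\ge\nu$. If $d^\nu<\eta$, the verifier evaluates the polynomial itself. If $d\ge\eta$, split the exponent of each variable into axes as in Section \ref{sec:choice}. The resulting array has $N\le(1+1/\eta)^\nu d^\nu\le3d^\nu$ entries.

In the remaining case $d<\eta\le d^\nu$, let $\nu_0$ be the least integer with $d^{\nu_0}\ge\eta$. Then $d^{\nu_0}<\eta^2$ and $d^{\nu_0-1}<\eta$. Divide the variables into blocks of $\nu_0$, and add the leftover variables to the last block. Give each block one axis, indexed by its monomials, and let $w_j$ list the values of these monomials. Each axis has length between $\eta$ and $\eta^3$, and $N=d^\nu$.

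In both of the last two cases \eqref{eq:format} holds, and Theorem \ref{thm:array} applies.
\end{proof}

We leave two questions open. The first is whether a polylogarithmic verifier is compatible with a table of $O(d\ell)$ bits. The second is whether our bounds can be reached without a prover. We use the prover at every level of the recursion, to pass from one polynomial representation of a vector to another, so our result does not improve \cite{KU} as a non-interactive data structure.

\end{document}
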